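# S-TACO: Streaming Ternary Column-wise One-sparse Optimization with One Stored Entry per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

The TACO optimizer of Jiang et al. (2026) changes one entry in each column of an $m\times n$ weight matrix. Its stochastic guarantee requires the average of $B=\Theta(m^2\nu^2/(n\varepsilon^2))$ gradients per step, where $\nu^2$ is the noise variance. When gradients arrive one at a time, this average occupies a dense $m\times n$ buffer. We show that the buffer is unnecessary. **S**treaming **TACO**, or **S-TACO**, keeps one signed row index, one scalar and one counter per column. Under the same assumptions, it satisfies the TACO bound multiplied by $5$. State thus falls from $mn$ to $\mathcal O(n)$ numbers with no logarithmic loss in sample complexity, which is optimal among zero-respecting methods. A tuning-free variant with $\mathcal O(k)$ numbers per column needs no variance bound and divides the Euclidean part of the noise term by $\sqrt k$. In contrast, the hard-thresholded history used in practical TACO can stall at every fixed batch size.

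## 1 Introduction

Optimizer state often takes more memory than the model being fine-tuned. Jiang et al. (2026) address this cost with TACO, a steepest-descent method for a normalized $1\to1$ operator norm. Its direction depends only on the position and sign of the largest gradient entry in each column. Their Theorem 2 states that $T$ steps of size $\eta$, each using the average of $B$ stochastic gradients, give

$$
\min_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le \frac{\Delta_F}{\eta T}+\frac{2m\nu}{\sqrt{nB}}+\frac{\eta L}{2}. \tag{1}
$$

Here $L$ is the smoothness constant, $\Delta_F$ is the initial gap, and $\|\cdot\|_*$ is the dual norm. The number of samples that suffices for accuracy $\varepsilon$ is therefore of order

$$
N_\varepsilon=\frac{L\Delta_F}{\varepsilon^2}\Big(1+\frac{m^2\nu^2}{n\varepsilon^2}\Big).
$$

Bound (1) does not cover the low-memory regime. The batch grows as $\varepsilon^{-2}$, and splitting it into microbatches calls for a dense accumulator. The implementation of TACO instead uses small batches and a sparse history, for which no convergence rate is proved. This leaves a question:

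> *Can column-wise one-sparse updates achieve the rate of dense averaging while storing only a constant number of values per column?*

We prove that they can. Our contributions are as follows.

(*i*) **The dense rate with $\mathcal O(n)$ state.** S-TACO satisfies (1) up to a factor $5$, for all $m,n,B,T$ and $\eta$; see Section 3.

(*ii*) **Limits.** The sparse history of practical TACO has a worst-case error floor for every decay factor and step-size schedule. A standard construction shows that $N_\varepsilon$ is optimal for zero-respecting methods; see Section 4.

(*iii*) **Weaker assumptions and a finer noise term.** A second selector needs only a finite mean. It keeps the two deterministic terms of (1) unchanged and improves as more memory becomes available; see Section 5.

## 2 Related Work

**Operator-norm optimization.** Bernstein & Newhouse (2024) describe optimizers as steepest descent in operator norms. Momentum removes the need for large batches in normalized SGD (Cutkosky & Mehta, 2020) and in general norms (Pethick et al., 2025; Kovalev, 2025), but it stores $mn$ numbers. Error feedback (Stich et al., 2018; Karimireddy et al., 2019) has the same cost. Zhang & Lin (2026) study heavy-tailed noise in the spectral geometry.

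**Optimizers with small state.** SGD has no state, and Yang et al. (2026) match the rate of momentum SGD with low-rank state. Transferring the Euclidean rate of SGD to the present geometry by norm equivalence gives $\mathcal O(mnN_\varepsilon)$ samples. CountSketch (Charikar et al., 2002) has been used to compress gradients and moments (Ivkin et al., 2019; Spring et al., 2019). Its error depends on the Euclidean tail of the gradient itself, so averaging does not remove it.

**Selection with bounded memory.** The closest results concern streaming bandits (Assadi & Wang, 2020; Jin et al., 2021) and experts (Srinivas et al., 2022; Peng & Rubinstein, 2023). For $m$ bounded coordinates and minimal memory, they give error of order $\sqrt{m/B}$ up to logarithms, which is vacuous for $B<m$. Matching (1) requires a bound with no explicit $m$, valid for unbounded, correlated coordinates with unknown and unequal variances.

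**Borrowed tools.** Dropping a candidate when its running sum reaches zero comes from CUSUM and quickest search (Page, 1954; Lai et al., 2011). Exponential perturbations appear in Kalai & Vempala (2005), and our proofs use classical random-walk duality (Feller, 1971, Ch. XII). Section 5 uses the sketch of Alon et al. (1999) and groups rows as Peng & Rubinstein (2023) group experts. To our knowledge, the resulting selectors and their dimension-free guarantees are new.

## 3 S-TACO: A Streaming Column-wise One-sparse Optimizer

**Setup and notation.** We minimize a differentiable $F:\mathbb R^{m\times n}\to\mathbb R$. For matrices with columns $d_j$ and $g_j$, the TACO norm and its dual are

$$
\|D\|=\frac nm\max_j\|d_j\|_1,\qquad \|G\|_*=\frac mn\sum_j\|g_j\|_\infty .
$$

We call the elements of $\mathcal A=\{\pm e_1,\dots,\pm e_m\}$ *atoms*, and write $x_\pm=\max(\pm x,0)$. The optimizer sees one stochastic gradient at a time. Its *state* is everything, apart from the weights, that it keeps between two samples.

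**From TACO to S-TACO.** At step $t$, we hold $W_t$ fixed while at most $B$ stochastic gradients stream past. A selector returns $A_j\in\mathcal A\cup\{0\}$ for each column $j$, and

$$
W_{t+1}=W_t-\eta D_t,\qquad D_t=\frac mn\,[A_1,\dots,A_n]. \tag{2}
$$

Vanilla TACO is the case in which the selector averages the samples and takes the best atom for the average.

To describe our selector, fix a column. Its samples $X_1,X_2,\dots\in\mathbb R^m$ are i.i.d. with mean $g$. Fix a scale $R>0$. A *trial at level* $\vartheta$ draws independent standard exponential variables $(\omega_a)_{a\in\mathcal A}$ and uses its first sample to choose an atom and a credit:

$$
A=\operatorname*{arg\,max}_{a\in\mathcal A}\big(\langle X_1,a\rangle-R\omega_a\big),\qquad x_1=\langle X_1,A\rangle-R\omega_A-\vartheta .
$$

Each later sample updates the credit by $x_l=x_{l-1}+\langle X_l,A\rangle-\vartheta$. The trial ends at the first $l$ with $x_l\le0$, and is *alive* before then.

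> **Algorithm 1: Search$(\theta,R,b)$**
>
> 1. With probability $1/5$, **probe**. Start a trial at level $\theta$ on one sample. Return its atom if it is alive, and $0$ otherwise.
> 2. Otherwise, **scan**. Draw $\tau$ uniformly from $\{1,\dots,b\}$. Run trials $c=1,2,\dots$ at levels $\theta+R/c$, starting each on the sample after the one that ended its predecessor. After $\tau$ samples in total, return the current atom if its trial is alive, and $0$ otherwise.

The state of a column is $(A,x,c)$. The initial coin and the countdown to $\tau$ can be shared by all columns. The perturbations are generated and discarded in one pass over the column, so each sample costs $\mathcal O(m)$ time per column.

With $\zeta=X_1-g$ and $0/0=0$, define

$$
h(R)=\mathbb E\frac{\|\zeta\|_2^2}{\max(R,\|\zeta\|_2)}.
$$

**Lemma 1** (Search guarantee). *For every distribution with finite mean $g$, and all $\theta\in\mathbb R$, $R>0$ and $b\ge1$, the output $A$ of Algorithm 1 satisfies*

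$$
\mathbb E\big[(\langle g,A\rangle-\theta)\mathbf 1\{A\ne0\}\big]\ge\frac{\|g\|_\infty-\theta}{5}-\frac Rb-h(R).
$$

**Convergence of S-TACO.** We use the hypotheses of Jiang et al. (2026), stated for a single sample.

**Assumption 1** (Lower boundedness and smoothness). The gap $\Delta_F=F(W_0)-\inf F$ is finite, and $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|$ for all $W,W'$.

**Assumption 2** (Unbiased samples). A query at $W$ returns an integrable matrix $G(W;\xi)$ with mean $\nabla F(W)$. The seeds $\xi$ are i.i.d. across queries.

**Assumption 3** (Bounded variance). For some $\nu>0$ and all $W$, $\mathbb E\|G(W;\xi)-\nabla F(W)\|_F^2\le\nu^2$.

**Theorem 1** (Nonconvex convergence with one entry per column). *Let Assumptions 1–3 hold. Run (2) with $\mathrm{Search}(0,\nu\sqrt{B/n},B)$ in every column. Then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le5\Big(\frac{\Delta_F}{\eta T}+\frac{2m\nu}{\sqrt{nB}}+\frac{\eta L}2\Big).
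$$

*The right side is at most $\varepsilon$ when $\eta=\sqrt{2\Delta_F/(LT)}$, $T\ge200L\Delta_F/\varepsilon^2$ and $B\ge400m^2\nu^2/(n\varepsilon^2)$.*

S-TACO thus matches the order of both the update count and the sample count of dense TACO. The parameter $B$ now sets only the time between updates.

## 4 Limits of Sparse Histories and of Sample Complexity

Practical TACO averages a batch of $B$ gradients into $\bar G_t$ and, starting from $M_{-1}=0$, iterates

$$
M_t=\mathcal H_k\big(\mu M_{t-1}+(1-\mu)\bar G_t\big),\qquad W_{t+1}=W_t-\eta_t\frac mn\mathcal S(M_t). \tag{3}
$$

In each column, $\mathcal H_k$ keeps the $k$ entries of largest magnitude and $\mathcal S$ keeps the sign of the largest. This history cannot replace a growing batch.

**Theorem 2** (Error floor of the hard-thresholded history). *Let $k,B\ge1$, $m\ge2k+1$ and $L,\nu>0$. There are a convex quadratic $F$, a point $W_0$ and an oracle satisfying Assumptions 1–3 such that, for every $\mu\in[0,1)$ and all step sizes, the iterates (3) satisfy*

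$$
\|\nabla F(W_t)\|_*=\frac{m\nu}{2\sqrt{knB}}\qquad\text{for all }t.
$$

Taking $\mu=0$ and $k=1$ shows that the noise term in (1) is tight for vanilla TACO up to a factor $4$.

A method started at $0$ is *zero-respecting* if its queries and output are supported on entries where an earlier stochastic gradient was nonzero. Vanilla TACO, its momentum versions, and the method of Theorem 1 all have this property. The next statement adapts the construction of Arjevani et al. (2023) to the TACO norm.

**Proposition 1** (Sample lower bound). *Let $L,\Delta,\nu,\varepsilon>0$ and $K=\lfloor L\Delta/(7296\varepsilon^2)\rfloor$, and suppose $1\le K\le m$. There is an instance satisfying Assumptions 1–3 with $\Delta_F\le\Delta$ on which every zero-respecting method, whatever its memory, needs more than*

$$
\frac K2\Big(1+\frac{m^2\nu^2}{2116\,n\varepsilon^2}\Big)
$$

*samples to output $W$ with $\mathbb E\|\nabla F(W)\|_*\le\varepsilon$.*

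## 5 Tuning-Free Design of S-TACO

Algorithm 1 needs a scale and guarantees a fifth of $\|g\|_\infty$. We now estimate the scale from the stream and repeat the search at rising levels.

> **Algorithm 2: Select$(k,B)$**, for $1\le k\le m$
>
> If $B<23$, return the best atom for one sample. Otherwise let $b$ be the largest power of two with $23b\le B$. Split the rows into $k$ groups by a universal hash function, so that two given rows collide with probability at most $1/k$. Run steps 1–3 in parallel on the nonempty groups. Every step uses fresh samples.
>
> 1. **Calibrate.** Compute $V^2=\sum_{t\le b}\langle u_t,X_{2t-1}-X_{2t}\rangle^2$, where the $u_t$ are i.i.d. vectors of four-wise independent uniform signs. Take any $R\in[V,2V]$.
> 2. **Initialize.** Let $Q$ be the best atom for one sample.
> 3. **Refine**, unless $R=0$. For $s=1,2,4,\dots,b$, do the following five times. Let $\theta$ be the average of $\langle X,Q\rangle$ over $s$ samples. Give the next $s$ samples to $\mathrm{Search}(\theta,R,s)$, and replace $Q$ by its output if that is nonzero.
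> 4. **Compare.** Average $\langle X,Q\rangle$ over $b$ samples for the atom $Q$ of each group. Return the atom with the largest average.

At most $2b+1+10(2b-1)+b\le B$ samples are read. For $q\in\{2,\infty\}$, let

$$
\mathrm{err}_q(B)=\mathbb E\Big\|\frac1B\sum_{t\le B}X_t-g\Big\|_q
$$

be the error of the dense average, which the algorithm never forms.

**Theorem 3** (Streaming selection). *For every distribution on $\mathbb R^m$ with finite mean $g$, Algorithm 2 stores $\mathcal O(k)$ numbers and returns an atom $A$ with*

$$
\|g\|_\infty-\mathbb E\langle g,A\rangle\le C\Big(\mathrm{err}_\infty(B)+\frac{\mathrm{err}_2(B)}{\sqrt k}\Big),\qquad C=3\cdot10^4 .
$$

We have not optimized $C$. Write $\mathrm{err}_q^{W,j}$ for the error in column $j$ of the oracle at $W$, and set $\mathcal E_q(B)=\sup_W\frac mn\sum_j\mathrm{err}_q^{W,j}(B)$.

**Theorem 4** (Nonconvex convergence without a variance bound). *Let Assumptions 1 and 2 hold. Run (2) with $\mathrm{Select}(k,B)$ in every column. Then*

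$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le\frac{\Delta_F}{\eta T}+C\Big(\mathcal E_\infty(B)+\frac{\mathcal E_2(B)}{\sqrt k}\Big)+\frac{\eta L}2 .
$$

*In particular:*

*(a) If $\mathbb E\|G(W;\xi)-\nabla F(W)\|_F^p\le\nu^p$ for some $p\in(1,2]$ and all $W$, the middle term is at most $6Cm\nu/(\sqrt n\,B^{1-1/p})$.*

*(b) If every noise entry is sub-Gaussian with variance proxy $\nu^2/(mn)$, the middle term is at most*

$$
\frac{Cm\nu}{\sqrt{nB}}\Big(\sqrt{\frac{2\ln(2m)}m}+\frac1{\sqrt k}\Big).
$$

Part (a) covers infinite variance, and the selector knows neither $p$ nor $\nu$. In part (b), the sufficient value of $B$ is smaller than the one from (1) by a factor of order $\min\{k,m/\ln(2m)\}$.

**Persistent state memory.** The algorithms do not rely on infinite-precision registers. Suppose the gradient entries are integers of magnitude at most $2^w$, and take $R=\lceil V\rceil$ in Algorithm 2. In trial $c$ of a search of length $s$, every credit increment is a multiple of $1/(sc)$. Rounding the initial credit up to that grid changes no decision. Each register then needs $\mathcal O(w+\log(mB))$ bits, and the hash function and the current $u_t$ have $\mathcal O(\log m)$-bit seeds. The same rounding applies to Algorithm 1 with $\theta=0$ and integer $R$.

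Up to this word length, the factor $1/\sqrt k$ in Theorem 3 cannot be improved. This follows from a theorem of Shamir (2014).

**Proposition 2** (Memory lower bound for selection). *Let $m\ge12$ and $SB\ge m$. For every selector with $S$ bits of state and $B$ samples, some distribution on $\{\pm1\}^m$ forces*

$$
\|g\|_\infty-\mathbb E\langle g,A\rangle\ge\frac1{84}\sqrt{\frac m{SB}}\ge\frac{\mathrm{err}_2(B)}{84\sqrt S}.
$$

## 6 Conclusion

In the TACO geometry, one tracked entry per column achieves the stochastic rate of dense averaging. With a few more registers, this holds without a variance bound or knowledge of the noise.

Our results are theoretical, and we have not tested S-TACO on language models. The analysis holds the weights fixed during each block of $B$ samples. Proposition 1 is restricted to zero-respecting methods, and Proposition 2 concerns one selection rather than a whole optimization run.

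## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- S. Assadi, C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- N. Ivkin et al. Communication-efficient distributed SGD with sketching. *NeurIPS*, 2019.
- J. Jiang, C. McGee, E. H. Bergou, H. Cai, A. Dutta. TACO: Ternary absolute-max column-wise one-sparse optimizer for LLM fine-tuning. arXiv:2610.02199, 2026.
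- T. Jin, K. Huang, J. Tang, X. Xiao. Optimal streaming algorithms for multi-armed bandits. *ICML*, 2021.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes signSGD and other gradient compression schemes. *ICML*, 2019.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- L. Lai, H. V. Poor, Y. Xin, G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*, 2011.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014. arXiv:1311.3494.
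- R. Spring, A. Kyrillidis, V. Mohan, A. Shrivastava. Compressing gradient optimizers via count-sketches. *ICML*, 2019.
- V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- S. Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

# Supplementary Material

**Organization of the Appendix.** Section A.1 analyzes one trial, and Section A.2 deduces Lemma 1 and Theorem 1. Sections A.3 and A.4 prove the results of Sections 4 and 5, respectively.

## A Theoretical Analysis and Proofs

### A.1 Analysis of One Trial

Fix $R>0$ and a level $\vartheta$. Put $\zeta_l=X_l-g$, and split $h=h(R)=h_1+h_2$, where

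$$
h_1=R^{-1}\,\mathbb E\big[\|\zeta\|_2^2\mathbf 1\{\|\zeta\|_2\le R\}\big],\qquad h_2=\mathbb E\big[\|\zeta\|_2\mathbf 1\{\|\zeta\|_2>R\}\big].
$$

Continue the credit recursion for all $l$, and let $I_l=\mathbf 1\{x_1,\dots,x_l>0\}$.

Each $R\omega_a$ has density at most $1/R$, and $\sum_a\langle\zeta,a\rangle_+^2=\sum_a\langle\zeta,a\rangle_-^2=\|\zeta\|_2^2$. Given $\zeta$, the mean of $\max_a(\langle\zeta,a\rangle-R\omega_a)_+$ is therefore at most $\|\zeta\|_2^2/(2R)$. It is also at most $\|\zeta\|_2$. Hence

$$
\mathbb E\max_a\big(\langle\zeta,a\rangle-R\omega_a\big)_+\le h_1/2+h_2. \tag{4}
$$

The first lemma shows that the density bound $1/R$ persists when summed over the whole life of a trial.

**Lemma 2** (Occupation bound). *For every atom $a$ and measurable $\varphi\ge0$,*

$$
\sum_{l\ge1}\mathbb E\big[\varphi(x_l)I_l\mathbf 1\{A=a\}\big]\le\frac1R\int_0^\infty\varphi(x)\,dx .
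$$

*Proof.* Let $S_l=\sum_{s\le l}(\langle X_s,a\rangle-\vartheta)$, with $S_0=0$. On $\{A=a,\ I_l=1\}$ we have $x_l=S_l-R\omega_a$ and $0<R\omega_a<\min_{1\le s\le l}S_s$. Drop the condition $A=a$ and integrate over $\omega_a$, substituting $x=S_l-R\omega_a$. The $l$-th term is then at most

$$
\frac1R\int_0^\infty\varphi(x)\,\mathbb P\Big(\max_{1\le s\le l}(S_l-S_s)<x<S_l\Big)dx .
$$

Reversing the order of the first $l$ increments turns this probability into $\mathbb P(\max_{0\le s<l}S_s<x<S_l)$. For fixed $x$, these events are disjoint as $l$ varies, so their probabilities sum to at most $1$. ∎

**Lemma 3** (Cost of a trial). *For $H\ge1$, let $\ell=1+\sum_{l=1}^{H-1}I_l$ be the number of samples the trial reads when $H$ are available. Then*

$$
\mathbb E\sum_{l=1}^{H}I_l\,(\vartheta-\langle g,A\rangle)\le h\,\mathbb E\ell .
$$

*Proof.* Put $d=\vartheta-\langle g,A\rangle$. We have $(x_1+d)I_1=(\langle\zeta_1,A\rangle-R\omega_A)I_1$, whose mean is bounded by (4). For $l\ge1$,

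$$
\begin{aligned}
(x_{l+1}+d)I_{l+1}&=(x_l+\langle\zeta_{l+1},A\rangle)I_{l+1}\le(x_l+\langle\zeta_{l+1},A\rangle)_+I_l\\
&=x_lI_l+\langle\zeta_{l+1},A\rangle I_l+(x_l+\langle\zeta_{l+1},A\rangle)_-I_l .
\end{aligned}
$$

The middle term has mean zero, because $\zeta_{l+1}$ is independent of $(A,x_l,I_l)$. Summing over $l<H$ and using $x_HI_H\ge0$ gives

$$
\mathbb E\sum_{l=1}^{H}dI_l\le \frac{h_1}2+h_2+\sum_{l=1}^{H-1}\mathbb E\big[(x_l+\langle\zeta',A\rangle)_-I_l\big],
$$

where $\zeta'$ is a copy of $\zeta$ independent of the trial.

Condition on $\zeta'$. If $\|\zeta'\|_2\le R$, Lemma 2 bounds the last sum by

$$
\frac1R\sum_a\int_0^\infty(x+\langle\zeta',a\rangle)_-\,dx=\frac{\|\zeta'\|_2^2}{2R}.
$$

If $\|\zeta'\|_2>R$, we bound it by $\|\zeta'\|_2(\mathbb E\ell-1)$, using $x_l>0$ when $I_l=1$. The total is at most $h_1+h_2\mathbb E\ell\le h\,\mathbb E\ell$. ∎

**Lemma 4** (Survival of a trial). *For every $b\ge1$,*

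$$
\mathbb P(I_b=1)\ge\frac{\|g\|_\infty-\vartheta-\mathbb E(x_1)_+}{R}.
$$

*Proof.* Given $X_1$, the variables $\langle X_1,a\rangle-\vartheta-R\omega_a$ are independent, with distribution functions $\Phi_a(x)=\exp(-(\langle X_1,a\rangle-\vartheta-x)_+/R)$. Their densities are $R^{-1}\Phi_a(x)\mathbf 1\{x<\langle X_1,a\rangle-\vartheta\}$. Their maximum $x_1$ has distribution function $\prod_a\Phi_a$.

Choose $a^\star$ with $\langle g,a^\star\rangle=\|g\|_\infty$, and define $S_l$ as in Lemma 2 for this atom. Then

$$
\mathbb P(A=a^\star,\ x_1\in dx\mid X_1)=R^{-1}\mathbf 1\{x<S_1\}\,\mathbb P(x_1\le x\mid X_1)\,dx .
$$

Let $Z=\max_{1\le l\le b}(S_1-S_l)\ge0$, which is independent of $X_1$ and the perturbations. If $A=a^\star$ and $x_1>Z$, then $I_b=1$. Therefore

$$
R\,\mathbb P(I_b=1)\ge\mathbb E\int_Z^\infty\mathbf 1\{x<S_1\}\big(1-\mathbb P(x_1>x\mid X_1)\big)dx\ge\mathbb E(S_1-Z)_+-\mathbb E(x_1)_+ .
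$$

Finally, $(S_1-Z)_+=S_1-Z+(Z-S_1)_+$. Here $(Z-S_1)_+=\max_{0\le l\le b}(-S_l)$, while $Z$ has the law of $\max_{0\le l\le b-1}(-S_l)$. Thus $\mathbb E(S_1-Z)_+\ge\mathbb ES_1=\|g\|_\infty-\vartheta$. ∎

### A.2 S-TACO Convergence

The term $\mathbb E(x_1)_+$ in Lemma 4 measures how much other atoms block the best one. The probe gains this amount up to $h$, so mixing the two branches cancels it.

*Proof of Lemma 1.* Set

$$
\gamma=\|g\|_\infty-\theta,\qquad\lambda=\mathbb E\Big(\max_a(\langle X_1,a\rangle-R\omega_a)-\theta\Big)_+ .
$$

By the *gain* of an output $A$ we mean $(\langle g,A\rangle-\theta)\mathbf 1\{A\neq0\}$. The gain of the probe is $x_1I_1-(\langle\zeta_1,A\rangle-R\omega_A)I_1$. By (4), its mean is at least $\lambda-h$.

For the scan, give each trial its own independent sequence of samples, which does not change the law of the process. Run the scan for all $b$ samples. Let $c_t$ be the trial that reads sample $t$, and let $A^{(t)}$ be the output when $\tau=t$.

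The number of samples left for a trial depends only on earlier trials, so Lemma 3 applies conditionally to each trial that starts. The trials read $b$ samples in total. Summing over them gives

$$
\mathbb E\sum_{t\le b}(\langle g,A^{(t)}\rangle-\theta)\mathbf 1\{A^{(t)}\ne0\}\ge\mathbb EU-bh,\qquad U=\sum_{t\le b}\frac R{c_t}\mathbf 1\{A^{(t)}\ne0\}. \tag{5}
$$

We claim that $\mathbb EU\ge b(\gamma-\lambda)/4-R$. Since $U\ge0$, we may assume $\pi:=(\gamma-\lambda)/R>0$.

Let $N$ be the first trial that would be alive after $b$ of its own samples. Every level exceeds $\theta$, so $\mathbb E(x_1)_+\le\lambda$ in every trial. By Lemma 4, trial $c$ survives $b$ samples with probability at least $\pi-1/c$, which is at least $\pi/2$ for $c\ge2/\pi$. By independence,

$$
\mathbb EN\le\lceil2/\pi\rceil-1+2/\pi\le4/\pi .
$$

For all $t\le b$ we have $c_t\le N$. Moreover, $A^{(t)}=0$ only when a trial ends, which happens fewer than $N$ times. Hence $U\ge R(b-N)/N$, and Jensen's inequality gives $\mathbb EU\ge Rb\pi/4-R$. This proves the claim.

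By (5), the mean gain of the scan is at least $(\gamma-\lambda)/4-R/b-h$. The mean gain of Algorithm 1 is therefore at least

$$
\frac15(\lambda-h)+\frac45\Big(\frac{\gamma-\lambda}4-\frac Rb-h\Big)\ge\frac\gamma5-\frac Rb-h.\qquad∎
$$

*Proof of Theorem 1.* Condition on $W_t$ and write $G_t=\nabla F(W_t)$. Let $\nu_j^2$ be the total noise variance in column $j$, so that $\sum_j\nu_j^2\le\nu^2$. In that column, $h(R)\le\nu_j^2/R$. Lemma 1 with $\theta=0$ and $R=\nu\sqrt{B/n}$ gives

$$
\mathbb E\big[\langle G_t,D_t\rangle\mid W_t\big]\ge\frac{\|G_t\|_*}5-\frac mn\Big(\frac{nR}B+\frac{\nu^2}R\Big)=\frac{\|G_t\|_*}5-\frac{2m\nu}{\sqrt{nB}} .
$$

This step uses only linearity of expectation, so the columns may be dependent.

Since $\|D_t\|\le1$, smoothness gives $F(W_{t+1})\le F(W_t)-\eta\langle G_t,D_t\rangle+L\eta^2/2$. Telescoping yields

$$
\frac1T\sum_{t<T}\mathbb E\langle G_t,D_t\rangle\le\frac{\Delta_F}{\eta T}+\frac{\eta L}2 . \tag{6}
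$$

Combining the two displays proves the bound. For the stated parameters, both $5\sqrt{2L\Delta_F/T}$ and $10m\nu/\sqrt{nB}$ are at most $\varepsilon/2$. ∎

### A.3 Sparse Histories and Sample Complexity

*Proof of Theorem 2.* Let $F(W)=\frac{Ln}{2m^2}\sum_jW_{1j}^2$. This function satisfies Assumption 1, because

$$
\|\nabla F(W)-\nabla F(W')\|_*=\frac Lm\sum_j|W_{1j}-W'_{1j}|\le L\|W-W'\|.
$$

Put $\gamma=\nu/(2\sqrt{knB})$ and $\alpha=\nu/\sqrt{2kn(2B-1)}$, so that $\alpha>\gamma$. Choose $W_0$ so that every entry in the first row of $\nabla F(W_0)$ equals $\gamma$.

The oracle adds $\alpha(1-2Bz)$ to every entry of rows $2,\dots,2k+1$, where $z$ is Bernoulli with mean $1/(2B)$. This noise is centered and has total variance $2kn\alpha^2(2B-1)=\nu^2$. Its average over $B$ samples is an odd multiple of $\alpha$.

Suppose the first row of $M_{t-1}$ is zero and the first row of $W_t$ equals that of $W_0$, as holds at $t=0$. In each column, at least $k$ of the $2k$ noisy rows have zero history. Before thresholding, their entries have magnitude at least $(1-\mu)\alpha$, while the first entry is $(1-\mu)\gamma$. Thus $\mathcal H_k$ discards the first row, and that row of the weights does not move. By induction, $\|\nabla F(W_t)\|_*=m\gamma$ for all $t$. ∎

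*Proof of Proposition 1.* Lemma 2 of Arjevani et al. (2023) provides $\phi:\mathbb R^K\to\mathbb R$ with the following properties:

- $\phi(0)-\inf\phi\le12K$.
- $\nabla\phi$ is $152$-Lipschitz in the Euclidean norm, and $\|\nabla\phi\|_\infty\le23$.
- If $x$ is supported on the first $r$ coordinates, then $\nabla\phi(x)$ is supported on the first $r+1$.
- If $x_K=0$, then $\|\nabla\phi(x)\|_\infty>1$.

Let $\phi$ act on the first $K$ entries of each column $w_j$. Set $\gamma=2\varepsilon/m$, $\beta=152m^2\gamma/(nL)$, $W_0=0$ and

$$
F(W)=\gamma\beta\sum_j\phi(w_j/\beta).
$$

Since $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$, the smoothness constant is at most $152m^2\gamma/(n\beta)=L$. The gap is at most $12Kn\gamma\beta=7296K\varepsilon^2/L\le\Delta$. Whenever row $K$ of $W$ is zero, $\|\nabla F(W)\|_*>2\varepsilon$.

Let $r$ be the index of the last nonzero row of $W$, or $0$ if $W=0$. The oracle multiplies row $r+1$ of $\nabla F(W)$, if it exists, by $z/q$. Here $z$ is Bernoulli with mean $q$, and $1/q=1+m^2\nu^2/(2116n\varepsilon^2)$. The oracle is unbiased, with variance at most $23^2n\gamma^2(1/q-1)=\nu^2$.

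A zero-respecting method needs $K$ samples with $z=1$ before row $K$ can become nonzero. Within $K/(2q)$ samples, this has probability at most $1/2$ by Markov's inequality. The expected dual norm of the gradient at the output then exceeds $\varepsilon$. ∎

### A.4 Tuning-Free Selection

We first record that, for all $R>0$ and $s\ge1$,

$$
\mathrm{err}_2(s)\le\sqrt{Rh_1/s}+2h_2\le\frac R{8s}+2h(R). \tag{7}
$$

For the first inequality, split $\zeta$ according to whether $\|\zeta\|_2\le R$ and center both parts. Bound the average of the small parts by its variance, and the average of the large parts by the triangle inequality. The second inequality is AM–GM.

Lemmas 5 and 6 concern one group of rows, and all vectors in them are restricted to that group.

**Lemma 5** (Refinement). *For fixed $R\ge0$, steps 2–3 of Algorithm 2 produce $Q$ with*

$$
\|g\|_\infty-\mathbb E\langle g,Q\rangle\le24R/b+18h(R).
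$$

*Proof.* Let $\delta=\|g\|_\infty-\langle g,Q\rangle\ge0$. After step 2, $\mathbb E\delta\le2\mathbb E\|\zeta\|_2=2h(0)$, which settles the case $R=0$. For $R>0$, (7) gives $\mathbb E\delta\le R/4+4h$.

Consider one round of length $s$, with search output $A$, and put $v=\theta-\langle g,Q\rangle$. The new gap $\delta'$ satisfies

$$
\delta-\delta'=(\langle g,A\rangle-\theta)\mathbf 1\{A\ne0\}+v\mathbf 1\{A\ne0\}.
$$

By Lemma 1, the mean of the right side given $Q$ and $\theta$ is at least

$$
\frac{\delta-v}5-\frac Rs-h+v\,\mathbb P(A\ne0\mid Q,\theta)\ge\frac\delta5-|v|-\frac Rs-h .
$$

Since $\mathbb E|v|\le\mathrm{err}_2(s)$, (7) gives $\mathbb E\delta'\le\frac45\mathbb E\delta+2R/s+3h$.

We have $(4/5)^5<1/3$ and $\sum_{i=0}^{4}(4/5)^i<4$. Five rounds therefore replace $\mathbb E\delta$ by at most $\frac13\mathbb E\delta+8R/s+12h$. If $\mathbb E\delta\le48R/s+18h$ before these rounds, then $\mathbb E\delta\le24R/s+18h$ after them. The hypothesis holds for $s=1$, and induction over $s=1,2,4,\dots,b$ completes the proof. ∎

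**Lemma 6** (Calibration). *The variable $V$ of step 1 satisfies*

$$
\mathbb EV\le2\sqrt3\,b\,\mathrm{err}_2(b),\qquad\mathbb Eh(V)\le7\,\mathbb EV/b .
$$

*Proof.* For four-wise independent uniform signs $\sigma_i$ and fixed Euclidean vectors $y_i$,

$$
\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|_2\ge\Big(\frac13\sum_i\|y_i\|_2^2\Big)^{1/2}. \tag{8}
$$

Indeed, the norm has second moment $M=\sum_i\|y_i\|_2^2$ and fourth moment $M^2+2\sum_{i\ne j}\langle y_i,y_j\rangle^2\le3M^2$. Hölder's inequality then gives (8).

Let $Y_t=X_{2t-1}-X_{2t}$ and $z_t=\langle u_t,Y_t\rangle$. The $Y_t$ are independent and symmetric, so attaching random signs preserves their joint law. Jensen's inequality over the $u_t$, followed by (8), gives

$$
\mathbb EV\le\mathbb E\Big(\sum_{t\le b}\|Y_t\|_2^2\Big)^{1/2}\le\sqrt3\,\mathbb E\Big\|\sum_{t\le b}Y_t\Big\|_2\le2\sqrt3\,b\,\mathrm{err}_2(b).
$$

For the second claim, take an independent copy $z=\langle u,X-X'\rangle$ of $z_1$, and put $V'=\sqrt{V^2+z^2}$. The function $\psi(r)=\sqrt{V^2+r^2}-V$ is convex and nondecreasing on $r\ge0$. It satisfies

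$$
\psi(r/\sqrt3)=\frac{r^2/3}{\sqrt{V^2+r^2/3}+V}\ge\frac{r^2}{7\max(V,r)} .
$$

By (8) and Jensen's inequality, $\mathbb E[\,|z|\mid X]\ge\|X-g\|_2/\sqrt3$. Applying Jensen's inequality to $\psi$ now gives $\mathbb Eh(V)\le7\,\mathbb E\psi(|z|)=7\,\mathbb E(V'-V)$.

Finally, $V'-V\le z^2/V'$. By exchangeability of $z_1,\dots,z_b,z$, the mean of $z^2/V'$ is $\mathbb EV'/(b+1)$. Rearranging gives $\mathbb E(V'-V)\le\mathbb EV/b$. ∎

*Proof of Theorem 3.* Each group stores a constant number of sums, atoms and counters, which gives the memory bound.

By Jensen's inequality, $s\,\mathrm{err}_q(s)$ is nondecreasing in $s$. If $B<23$, the expected gap is thus at most $2\,\mathrm{err}_\infty(1)\le46\,\mathrm{err}_\infty(B)$.

Otherwise, fix a row $i^\star$ with $|g_{i^\star}|=\|g\|_\infty$, and let $J$ be its group. Condition on the hash function. The scale $R$ is independent of the later samples, and $h$ is nonincreasing. By Lemmas 5 and 6, the expected gap of the atom from $J$ is at most

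$$
(48+18\cdot7)\frac{\mathbb EV}b\le603\,\mathbb E\|\bar\zeta_J\|_2 ,
$$

where $\bar\zeta$ is the average of $b$ independent copies of $\zeta$.

For any fixed vector $y$, the collision bound shows that the mean of $\|y_J\|_2$ over the hash function is at most $|y_{i^\star}|+\|y\|_2/\sqrt k$. Step 4 loses at most a further $2\,\mathrm{err}_\infty(b)$. The total expected gap is therefore at most

$$
605\Big(\mathrm{err}_\infty(b)+\frac{\mathrm{err}_2(b)}{\sqrt k}\Big).
$$

Since $b\le B<46b$, we have $\mathrm{err}_q(b)\le46\,\mathrm{err}_q(B)$. The result follows from $605\cdot46<3\cdot10^4$. ∎

*Proof of Theorem 4.* Applying Theorem 3 to each column gives

$$
\mathbb E\big[\langle G_t,D_t\rangle\mid W_t\big]\ge\|G_t\|_*-C\big(\mathcal E_\infty(B)+\mathcal E_2(B)/\sqrt k\big).
$$

Together with (6), this proves the main bound. Writing $\bar G$ for the average of $B$ samples at $W$, Cauchy–Schwarz gives

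$$
\mathcal E_\infty(B)\le\mathcal E_2(B)\le\frac m{\sqrt n}\sup_W\mathbb E\|\bar G-\nabla F(W)\|_F .
$$

For (a), apply (7) to the vectorized matrix, with $h(R)\le\nu^pR^{1-p}$ and $R=\nu B^{1/p}$. The supremum is then at most $3\nu B^{1/p-1}$.

For (b), the total variance is at most $\nu^2$, so $\mathcal E_2(B)\le m\nu/\sqrt{nB}$. The sub-Gaussian maximal inequality gives $\mathrm{err}_\infty^{W,j}(B)\le\nu\sqrt{2\ln(2m)/(mnB)}$. Summing over columns finishes the proof. ∎

*Proof of Proposition 2.* Let $P_i$ be the product distribution on $\{\pm1\}^m$ with mean $2\rho e_i$, where $0<\rho\le1/4$. Theorem 2 of Shamir (2014) applies to every randomized algorithm that reads $B$ samples one at a time and keeps $S$ bits. It states that, for some $i$, the algorithm outputs $i$ under $P_i$ with probability at most

$$
\frac3m+21\sqrt{\frac{B\rho^2S}m}.
$$

Take $\rho=\frac1{84}\sqrt{m/(SB)}$, so that this probability is at most $1/2$. Whenever the selector misses row $i$, its gap is $2\rho$. Its expected gap is therefore at least $\rho$. The second inequality follows from $\mathrm{err}_2(B)\le\sqrt{m/B}$. ∎
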